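# The limits of functional regression calibration for analytic covariates of infinite rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a functional covariate is contaminated by an error process with banded covariance, the slope of a linear model can be estimated by deleting a band from the empirical covariance, completing it at low rank, and inverting. Chakraborty and Panaretos (2017) introduced this estimator for covariates of finite rank. They left open whether it can be tuned to be consistent when the rank is infinite but the eigenvalues $\lambda_j$ decay quickly. We determine the decay required. For scalar responses, analytic covariance kernels and finite fourth moments, a bound $\lambda_j\le\mu_j$ guarantees that some choice of rank is consistent if and only if $\limsup_j j^{-1}\log\log(1/\mu_j)=\infty$. The rank may be any integer up to $\min(n-1,L/7)$, where $n$ is the sample size and $L$ the grid size. In particular, doubly exponential decay is not enough. The counterexample is a Gaussian lacunary power series for which all these ranks fail simultaneously, although another estimator is consistent. A second example, for grids with $L\ge n^2$, shows that failure persists for entire kernels with $\lambda_j=O(e^{-j^\alpha})$, however large $\alpha$ is.

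**Keywords:** essential rank, lacunary series, matrix completion, measurement error, regression calibration.

## 1. Introduction

### Background

Measurement error in a functional covariate is hard to correct once it is correlated along the curve, because smoothing no longer removes it. Some further structure must then separate signal from error. One can model the error covariance (Cai, Xie and Ogden, 2026), or exploit serial dependence between curves (Chen, Guo and Qiao, 2022). Descary and Panaretos (2019) showed that a difference of scale also suffices: the sum of an analytic covariance and a banded one determines both summands. At finite rank they recover the analytic part by matrix completion. Related ideas underlie the rank test of Chakraborty and Panaretos (2022) and the factor models of Stanley, Lazar and Reimherr (2024).

Chakraborty and Panaretos (2017), henceforth CP, turned this completion into a regression calibration estimator of the slope, with a root-$n$ theory at finite rank. Their Section 5 extends the method to covariates of *essentially* finite rank, meaning infinite rank with rapidly decaying eigenvalues. The fitted rank is selected by two thresholds, one on the fit and one on the condition number. They indicate that consistency would require moving these thresholds at rates governed by the eigenvalue decay, and leave the theory open. We know of no later consistency or inconsistency result for this estimator at infinite rank.

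### Setup and Contributions

We ask which eigenvalue bounds ensure that the estimator *can* be tuned to be consistent. We allow any rule for selecting the rank, including an oracle that knows the true slope.

Without measurement error, spectral truncation works under polynomial decay (Hall and Horowitz, 2007). The answer here is very different. For analytic kernels, the bound $\lambda_j\le\exp(-e^{j^p})$ suffices if $p>1$ and fails to suffice if $p\le1$. Theorem 1 gives the exact condition. The obstruction is that the completion takes components in order of their visibility outside the band, which need not be the order of their variances. It can therefore invert a weak component while omitting a much stronger one that still affects the response.

The results have classical analogues, which guided us. The gap condition behind consistency resembles Ostrowski's condition for overconvergence of power series. Failure at every rank resembles the divergence of all subsequences of Padé approximants (Lubinsky, 2003), and the divergence of projection methods for ill-posed equations (Seidman, 1980). None of those results is used below.

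Section 2 states the threshold and proves sufficiency. Section 3 gives the counterexample proving necessity. Section 4 treats entire kernels, and Section 5 shows that another estimator is consistent in all these examples.

## 2. The Estimator and its Threshold

We observe $n$ independent copies of $y=\alpha_0+\langle X,\beta\rangle+\epsilon$ and of $W=X+U$, the latter on a grid in $[0,1]$. The covariance operator $K$ of $X$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\eta_j$. We assume:

- **(A1)** $X$, $U$ and $\epsilon$ are centred and mutually uncorrelated, $Ey^4<\infty$, and $\sup_tEW(t)^4<\infty$.
- **(A2)** For some $\delta<1/4$, $\mathrm{cov}(U(s),U(t))=0$ whenever $|s-t|>\delta$.
- **(A3)** $K$ has infinite rank, its kernel is real analytic on a neighbourhood of $[0,1]^2$, and $\beta$ lies in the closure of its range.

As in CP, the interval is divided into $L$ equal cells with one node $t_i$ in each, and $L^{-2}=O(n^{-1})$. We take $L\ge280$ and require $t_{i+1}-t_i\ge L^{-3}$. Nodes drawn uniformly from the cells satisfy this with probability tending to one, and our bounds are uniform over such grids.

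Write $\bar f$ for the step function with values $f(t_i)$, and identify matrices with step kernels. Let $\widehat K$ be the empirical covariance of $\bar W$, and $\widehat C$ its empirical covariance with $y$. Let $\|T\|_{\rm off}$ be the $L^2$ norm of the kernel of $T$ over the pairs of cells with $|i-i'|>\lceil L/4\rceil$. Unmarked norms are $L^2$ or operator norms, and $|\cdot|$ is the Euclidean norm. By Chebyshev's inequality and the Lipschitz continuity of the kernel of $K$,
$$\|\widehat K-K\|_{\rm off}+\|\widehat C-K\beta\|=O_P(n^{-1/2}).\tag{2.1}$$

The regression calibration estimator of rank $j$ is
$$\widehat\beta_j=\widehat\Theta_j^{-}\widehat C,\qquad \widehat\Theta_j\in\arg\min\big\{\|\widehat K-\Theta\|_{\rm off}:\ \Theta\succeq0,\ \mathrm{rank}\,\Theta\le j\big\},\tag{2.2}$$
where $\Theta$ ranges over step kernels and $^-$ is the Moore–Penrose inverse. On the events considered below, minimisers exist and have rank exactly $j$.

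Call $j$ *admissible* if $1\le j\le\min(n-1,L/7)$. A *rank rule* is any choice of an admissible $j$, depending on the data, the true model, or both. The bound $L/7$ excludes nothing that CP's algorithm can return, since it uses a subgrid of size $L_*\le L/2$ and ranks up to $L_*/4+1$. We do exclude $j\ge n$. At those ranks (2.2) does not determine an estimator: the criterion vanishes at $\widehat K$ plus any nonnegative rank-one matrix supported in the band.

**Theorem 1.** *Fix a sequence of grids as above and numbers $\mu_j\in(0,1)$. The following are equivalent.*

*(a) $\limsup_{j\to\infty}j^{-1}\log\log(1/\mu_j)=\infty$.*

*(b) For every model satisfying (A1)–(A3) with $\lambda_j\le\mu_j$ for all $j$, some rank rule $\hat\jmath$ gives $\|\widehat\beta_{\hat\jmath}-\beta\|\to0$ in probability.*

The proof is completed at the end of Section 3.

### 2.1. Stability of the completion

Fix the windows
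$$J_1=[0.01,0.16],\qquad J_2=[0.42,0.57],\qquad J_3=[0.83,0.98].$$
On the grid, a window means the union of the cells it contains, of which there are at least $L/7$. Let $H_1$ consist of the first $\lfloor L/2\rfloor$ cells and $H_2$ of the rest.

Let $\|T\|_\square$ be the largest $L^2$ norm of the kernel of $T$ on the four rectangles $J_1\times J_2$, $J_2\times J_3$, $H_1\times J_3$ and $J_1\times H_2$. These lie outside the band, so $\|T\|_\square\le\|T\|_{\rm off}$.

The next lemma is a quantitative form of the argument by minors in Anderson and Rubin (1956) and Descary and Panaretos (2019).

**Lemma 1.** *Let $\Gamma\succeq0$ be a step kernel of rank $j$ whose nonzero eigenvalues are at least $\lambda>0$. Suppose that $\|1_{J_a}f\|\ge\gamma\|f\|$ for $a=1,2,3$ and all $f$ in its range, where $\gamma>0$. If $\Theta\succeq0$ has rank at most $j$ and $e=\|\Theta-\Gamma\|_\square\le\gamma^2\lambda/18$, then*
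$$\|\Theta-\Gamma\|_{HS}\le162\,e/\gamma^2.$$

*Proof.* Write $\Gamma=E\Lambda E^*$ with $E$ an isometry from $\mathbb R^j$, and put $\Delta(A,B)=A^*(\Theta-\Gamma)B$. Let $R,R'$ be maps from $\mathbb R^j$ with $E^*R=E^*R'=I$. Let $A,B$ be maps such that $x=A^*E$ and $z=E^*B$ are contractions. We claim:

> If $\Delta(A,R')$, $\Delta(R,B)$ and $\Delta(R,R')$ have Hilbert–Schmidt norm at most $\zeta\le\lambda/2$, then $\|\Delta(A,B)\|_{HS}\le9\zeta$.

Indeed, $M=R^*\Theta R'=\Lambda+\Delta(R,R')$ satisfies $\|M^{-1}\|\le2/\lambda$. As $\Theta$ has rank at most $j$, it follows that $\Theta=\Theta R'M^{-1}R^*\Theta$. Also $A^*\Theta R'=xM+D_1$ and $R^*\Theta B=Mz+D_2$, with $\|D_1\|_{HS},\|D_2\|_{HS}\le2\zeta$. Hence
$$\Delta(A,B)=x\Delta(R,R')z+xD_2+D_1z+D_1M^{-1}D_2,$$
whose norm is at most $5\zeta+8\zeta^2/\lambda\le9\zeta$.

Now take $R_a=1_{J_a}E(E^*1_{J_a}E)^{-1}$, which has norm at most $1/\gamma$. For $a\ne b$ we have $\|\Delta(R_a,R_b)\|_{HS}\le e/\gamma^2$. Applying the claim with $A=B=R_a$ and the other two windows gives $\|\Delta(R_a,R_a)\|_{HS}\le9e/\gamma^2$.

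Apply it again with $A,B\in\{1_{H_1},1_{H_2}\}$, pairing $H_1$ with $R_3$ and $H_2$ with $R_1$. Each of the four blocks of $\Theta-\Gamma$ then has norm at most $81e/\gamma^2$. ∎

Whenever we apply the lemma, it bounds a nonempty sublevel set of (2.2). A minimiser therefore exists by compactness.

### 2.2. Consistency under spectral gaps

Let $P_j$ project onto the span of $\eta_1,\dots,\eta_j$. Let $\gamma_j$ be the minimum of $\|1_{J_a}f\|$ over the three intervals $J_a$ and unit vectors $f$ in that span. It is positive by analyticity. Define
$$\tau_j=\Big(\sum_{k>j}\lambda_k^2\Big)^{1/2},\qquad\kappa_j=\frac{\tau_j}{\gamma_j^2\lambda_j}.$$

**Theorem 2.** *Assume (A1)–(A3). If $\liminf_j\kappa_j=0$, then $\widehat\beta_{j_n}$ is consistent for some deterministic admissible sequence $j_n$. This condition holds in each of the following cases.*

*(a) $\limsup_j\log\lambda_{j+1}/\log\lambda_j=\infty$.*

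*(b) The $\eta_j$ are all algebraic, or all trigonometric, polynomials of degree $O(j)$, and $\limsup_jj^{-2}\log(1/\lambda_j)=\infty$.*

**Remark 1.** Part (b) covers the Fourier and Legendre eigenfunctions of CP's simulations, though not the polynomial eigenvalue decay used there. It shows that knowledge of the eigenfunctions can lower the threshold of Theorem 1.

*Proof of Theorem 2.* Fix $j$ with $\kappa_j\le1/800$, and let $\Gamma$ be the grid version of $KP_j$. Its constants in Lemma 1 converge to $\lambda_j$ and $\gamma_j$. By (2.1), any $\Theta$ fitting at least as well as $\Gamma$ has $\|\Theta-\Gamma\|_{\rm off}\le2\tau_j+o_P(1)$. So, with probability tending to one, $\Theta=\widehat\Theta_j$ satisfies
$$\|\Theta-K\|\le400\kappa_j\lambda_j,\qquad\|\Theta^-\|\le2/\lambda_j.$$
If $P$ projects onto the range of $\Theta$, then
$$\widehat\beta_j-\beta=\Theta^-(\widehat C-\Theta\beta)-(I-P)\beta.$$
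Write $P_j\beta=Kg$ with $\|g\|\le\|\beta\|/\lambda_j$, and note that $(I-P)Kg=(I-P)(K-\Theta)g$. This gives
$$\|\widehat\beta_j-\beta\|\le1200\,\kappa_j\|\beta\|+\|\beta-P_j\beta\|+o_P(1).$$
Consistency follows by letting $j_n$ increase slowly enough along a subsequence on which $\kappa_j\to0$.

(a) The kernel is bounded and holomorphic on $\mathcal D\times\mathcal D$ for some bounded complex domain $\mathcal D\supset[0,1]$. A unit vector $f$ in the range of $P_j$ equals $Kg$ with $\|g\|\le1/\lambda_j$. Hence $\sup_{\mathcal D}|f|$ and $\sup_{[0,1]}|f'|$ are at most $C/\lambda_j$.

Put $M=\sup_{J_a}|f|$. The two-constants theorem (Ransford, 1995, Section 4.3) gives $\omega\in(0,1)$, independent of $f$, such that
$$1\le\sup_{[0,1]}|f|\le M^\omega\big(\sup_{\mathcal D}|f|\big)^{1-\omega}.$$
The derivative bound gives $\|1_{J_a}f\|^2\ge c\lambda_jM^3$. Thus $\gamma_j\ge c\lambda_j^p$ for some finite $p$. Since $\tau_j^2\le\lambda_{j+1}\mathrm{tr}\,K$, we obtain $\kappa_j\le C\lambda_{j+1}^{1/2}\lambda_j^{-1-2p}$, which proves (a).

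(b) The Remez and Nikolskii inequalities bound the norm of a polynomial of degree $O(j)$ by $e^{Cj}$ times its norm on a fixed subinterval (Borwein and Erdélyi, 1995). So $\gamma_j\ge e^{-Cj}$.

Suppose $\inf_j\kappa_j>0$. Then $\tau_{j-1}^2=\lambda_j^2+\tau_j^2\le e^{C'j}\tau_j^2$, and iteration gives $\lambda_{j+1}\mathrm{tr}\,K\ge\tau_j^2\ge e^{-C''j^2}$. This contradicts the hypothesis. ∎

## 3. Case when the eigenvalues decay doubly exponentially

Let $Q$ be a large integer, and put $d_k=Q^k$ and $\phi_k(t)=t^{d_k}$. Define
$$a_k=\begin{cases}\exp(-Q^k),&k\text{ odd},\\ \exp(-Q^{k-8}),&k\text{ even}.\end{cases}$$
With $\epsilon,\xi_0,\xi_1,\dots$ independent standard normal variables, consider
$$X=\sum_{k\ge1}a_k\xi_k\phi_k,\qquad U=\xi_0v,\qquad\beta=\phi_1.\tag{3.1}$$
Here $v$ is any continuous function with $|v|\le1$ that vanishes on $[0,0.98]$. The choice $v=0$ is allowed.

**Theorem 3.** *For every sufficiently large $Q$, the model (3.1) satisfies (A1)–(A3), with $\|\beta\|<1$ and $\lambda_j\le C\exp(-Q^{j-8})$. With probability tending to one, simultaneously for all admissible $j$ and all minimisers in (2.2),*
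$$\|\widehat\beta_j\|\ge\exp\Big(\tfrac12Q^{\max(1,\,j-7)}\Big).$$

**Remark 2.** The rank-$j$ fit selects the first $j$ monomials, because later ones are negligible outside the band. Yet some omitted even component always has far greater variance than some retained odd one. The estimator fails even at $j=1$, where the condition number is one, so a cap on the condition number gives no protection.

### 3.1. Two preliminary bounds

In this section $C$ denotes constants independent of $Q$, $j$ and $n$.

**Lemma 2.** *For $j\le L/7$, $x\in\mathbb R^j$ and $a=1,2,3$, we have $\|1_{J_a}\sum_{k\le j}x_k\bar\phi_k\|\ge e^{-Cd_j}|x|$.*

*Proof.* Suppose the window has $M\ge L/7$ nodes, and put $p=\lfloor M/j\rfloor\ge L/(14j)$. Split its first $pj$ nodes into $p$ sets of size $j$, by index modulo $p$.

Within a set, the nodes are at least $(14j)^{-3}$ apart. For $p\ge2$ this follows from the spacing $(p-1)/L$. For $p=1$ it follows from $L\le14j$ and the spacing $L^{-3}$.

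For such a set $s_1<\dots<s_j$, the determinant of $(s_l^{d_k})$ is $\prod_{l<l'}(s_{l'}-s_l)$ times a Schur polynomial. The latter is nonzero, has nonnegative integer coefficients, and has degree at most $2d_j$. The determinant is therefore at least $(14j)^{-3j^2}100^{-2d_j}$.

All singular values are at most $j$, so the smallest is at least $e^{-Cd_j}$. Sum over the $p$ sets, using $p/L\ge1/(14j)$. ∎

The second bound concerns any Gaussian series $W=\sum_{k\ge0}\xi_k\psi_k$, and will be reused in Section 4. In (3.1), $\psi_0=v$ and $\psi_k=a_k\phi_k$.

An orthogonal rotation of the sample removes the centring, so we may treat the data as $N=n-1$ independent mean-zero observations. Let $z_k,\mathbf y,\mathbf e\in\mathbb R^N$ contain the values of $\xi_k,y,\epsilon$, divided by $\sqrt N$. With $\mathbf W=\sum_k\bar\psi_kz_k'$, we have $\widehat K=\mathbf W\mathbf W^*$ and $\widehat C=\mathbf W\mathbf y$, up to a common factor that cancels in (2.2).

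For $j\le N$, let $Z=(z_1,\dots,z_j)$ and $S=Z'Z$, and let $\Pi$ project onto the range of $Z$. Define
$$F=F_j=\mathbf WZS^{-1},\qquad\Gamma=\Gamma_j=\mathbf W\Pi\mathbf W^*=FSF^*.$$
With $q_k=S^{-1}Z'z_k$,
$$Fx=\sum_{k=1}^jx_k\bar\psi_k+\sum_{k=0\text{ or }k>j}(q_k'x)\,\bar\psi_k.\tag{3.2}$$

Put $\nu_n=N^{-1/2}\log N$. With probability tending to one, for all $j\le N$ and all $k$,
$$|z_k|\le C(k+1),\qquad\|S\|+\|S^{-1}\|\le Cj^C,\qquad|q_k|\le Cj^C(k+1)\nu_n\ \text{ if }k\notin[1,j].\tag{3.3}$$

To see this, note first that Chebyshev's inequality and a union bound give $|z_k'z_l-1_{k=l}|\le(k+1)(l+1)\nu_n$ for all $k,l$. Next, the least singular value of an $N\times j$ standard Gaussian matrix is at least $\sqrt N-\sqrt j-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). For $j=N$ it is at least $t/\sqrt N$ with probability at least $1-Ct$ (Edelman, 1988). Apply these at $j=\lfloor N/4\rfloor$ and $j=N$. By monotonicity in $j$, the least singular value of $Z$ is at least $(4j)^{-2}$ for all $j\le N$, and (3.3) follows.

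### 3.2. Failure at every rank

*Proof of Theorem 3.* The kernel $\sum_ka_k^2(st)^{d_k}$ converges for $|st|<\exp(2Q^{-8})$, and $\lambda_j\le\sum_{k\ge j}a_k^2$. The assertions about the model follow. We work on the event where (3.3) holds and $\|\widehat C-K\beta\|\le\nu_n$.

**Step 1: every minimiser is close to $\Gamma$.** At nodes $s,t$, the kernel of $\widehat K-\Gamma=\mathbf W(I-\Pi)\mathbf W^*$ is bounded by $w(s)w(t)$, where
$$w(t)=\sum_{k=0\text{ or }k>j}|z_k||\psi_k(t)|.$$
We have $w\le C$ everywhere, and $w(t)\le Ce^{-Qd_j/50}$ for $t\le0.98$. Every off-band pair has one node in that range, so
$$\|\widehat K-\Gamma\|_{\rm off}\le Ce^{-Qd_j/50}.$$

On each window, the second sum in (3.2) has norm at most $Cj^Ce^{-Qd_j/50}|x|$. Since $a_k\ge e^{-d_j}$ for $k\le j$, Lemma 2 gives $\|1_{J_a}Fx\|\ge e^{-Cd_j}|x|$ for large $Q$. Also $\|F\|\le Cj^C$. Hence $\Gamma$ satisfies the hypotheses of Lemma 1 with $\lambda,\gamma\ge e^{-Cd_j}$.

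For large $Q$, every minimiser thus obeys $\|\widehat\Theta_j-\Gamma\|\le e^{-Qd_j/100}$, and has rank $j$ with $\|\widehat\Theta_j^-\|\le e^{Cd_j}$. Wedin's (1973) inequality,
$$\|A^--B^-\|\le3\max(\|A^-\|,\|B^-\|)^2\|A-B\|,$$
now gives
$$\|\widehat\beta_j-b\|\le C,\qquad\text{where }b=\Gamma^-\widehat C.\tag{3.4}$$

It remains to bound $\|b\|$ from below. Let $j_0$ be the largest odd integer with $Q^{j_0}\le\frac18\log n$.

**Step 2: bias, for $j\le j_0+6$.** Let $i$ be the largest odd integer not exceeding $\min(j,j_0)$, so that $j\le i+6$. Put
$$\mathcal S=\{1\le k\le j:\ k\text{ is even or }k\le i\}.$$
For $k\in\mathcal S$ we have $a_k\ge a_i\ge n^{-1/8}$.

We use the Müntz–Legendre construction (Borwein and Erdélyi, 1995). Expand in partial fractions
$$R(d)=\frac1{d+d_i+1}\prod_{k\in\mathcal S\setminus\{i\}}\frac{d-d_k}{d+d_k+1}=\sum_{k\in\mathcal S}\frac{c_k}{d+d_k+1},$$
and set $u=\sum_{k\in\mathcal S}c_k\phi_k$. Then $\langle u,\phi_k\rangle=R(d_k)$ for every $k$. The poles are distinct integers, so $|c_k|\le(3d_j)^j=n^{o(1)}$.

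Among $k\le j$, the value $R(d_k)$ is nonzero only for odd $k\in[i,j]$. There are at most four of these, and for each $|R(d_k)|\le1$ and $a_k\le a_i$. For $k>j$, the product defining $R(d_k)$ is at least $1-6/Q$, so $R(d_k)\ge1/(4d_k)$.

The first even integer $k_*>j$ is at most $i+7$. Thus $a_{k_*}\ge e^{-d_i/Q}$ and $d_{k_*}\le d_i^8$. Keeping only this term among the positive terms with $k>j$, we find, for large $Q$,
$$\langle K\beta,u\rangle=\sum_k\frac{a_k^2R(d_k)}{d_k+Q+1}\ge\frac{e^{-2d_i/Q}}{8d_i^{16}}-4e^{-2d_i}\ge2e^{-d_i/4}.$$
If $\Psi x=\sum_{k\le j}x_ka_k\phi_k$, we also have $|\Psi^*u|\le2a_i$.

We transfer these bounds to the sample. Uniformly in $j\le j_0+6$, (3.2), (3.3) and $\|\bar\phi_k-\phi_k\|\le d_k/L$ give $\|F-\Psi\|\le n^{-1/2+o(1)}$. Write $u=\Psi x$, where $|x|\le n^{1/8+o(1)}$, and put $\tilde u=Fx$. Replacing $u,\Psi,K\beta$ by $\tilde u,F,\widehat C$ in the two bounds incurs errors at most $n^{-3/8+o(1)}=o(a_i)$. Therefore
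$$\langle\widehat C,\tilde u\rangle\ge e^{-d_i/4},\qquad\|\Gamma\tilde u\|\le\|F\|\|S\||F^*\tilde u|\le Cj^Ce^{-d_i}.$$

Since $\tilde u$ lies in the range of $\Gamma$, we have $\langle b,\Gamma\tilde u\rangle=\langle\widehat C,\tilde u\rangle$. With (3.4), this gives $\|\widehat\beta_j\|\ge e^{d_i/2}$ for large $Q$. That suffices, because $i\ge\max(1,j-6)$.

**Step 3: variance, for $j\ge j_0+7$.** Choose a unit vector $x$, supported on the two largest odd indices up to $j$, with $q_0'x=0$. These indices are at least $j-3$, and $Q^{j-3}\ge Q^{j-7}+\log n$. By (3.2) and (3.3),
$$\|Fx\|\le2e^{-Q^{j-3}}+Cj^C\nu_n\sum_{k>j}(k+1)a_k\le Cj^C\nu_ne^{-Q^{j-7}}.$$

Now $\langle b,Fx\rangle=h'\mathbf y$, where $h=\mathbf W^*\Gamma^-Fx$. As $F$ is injective, $Z'h=SF^*\Gamma^-Fx=x$. Hence $|h|\ge1/(Cj^C)$.

Conditionally on all the scores $z_k$, the variable $h'\mathbf y$ is normal with standard deviation $|h|/\sqrt N$. On (3.3), which involves only the scores, the conditional probability that $\|b\|\le2e^{Q^{j-7}/2}$ is thus at most
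$$Cj^C(\log n)\,e^{-Q^{j-7}/2}.$$
The sum over $j\ge j_0+7$ tends to zero, because $Q^{j_0}>(\log n)/(8Q^2)$. Together with (3.4), this completes the proof. ∎

*Proof of Theorem 1.* If $\log\lambda_{j+1}/\log\lambda_j$ is eventually bounded, then $\log\log(1/\lambda_j)=O(j)$. So (a) and $\lambda_j\le\mu_j$ imply the hypothesis of Theorem 2(a), and (b) follows.

If (a) fails, then for some $q$ we have $\mu_j\ge\exp(-q^j)$ for all large $j$. With $Q>q$ large, the model (3.1) has $\lambda_j\le\mu_j$ for all large $j$. Replacing $(X,U,\beta)$ by $(cX,cU,\beta/c)$ with $c$ small makes this true for every $j$, and multiplies every estimation error by $1/c$. By Theorem 3, (b) fails. ∎

## 4. Case when the covariance kernel is entire

The kernel in (3.1) has singularities very close to the unit square. The next example shows that removing all singularities does not rescue the method. We assume here that the choice among minimisers in (2.2), like the criterion itself, does not involve the responses.

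**Theorem 4.** *For every $\alpha\ge2$ there is a Gaussian model satisfying (A1)–(A3), with $U=0$, an entire covariance kernel and $\lambda_j=O(e^{-j^\alpha})$, such that for grids with $L\ge n^2$,*
$$\liminf_{n\to\infty}P\Big(\min_{1\le j\le n-1}\|\widehat\beta_j-\beta\|\ge\tfrac12\Big)\ge\tfrac12.$$

**Remark 3.** In this example all components share a large multiple of one localised function. The fit underestimates the variance in that direction by a tiny amount, which inversion magnifies. We do not determine the exact decay threshold within the class of entire kernels.

*Proof of Theorem 4.* **Step 1: the model.** For a large $Q$, put
$$T_k=\exp\{(k+Q)^\alpha\},\qquad b_k=\exp\{-(k+Q)^{\alpha+1/2}\},\qquad\sigma_k(t)=\sqrt2\sin(200\pi kt).$$
Let $A$ be a unit-norm function supported in $[0.98,1]$, of Gevrey order $s=1+1/(4\alpha)$. Its Chebyshev coefficient of degree $d$ is $O(\exp(-cd^{1/s}))$. Hence there are polynomials $p_k$ of degree $O(k^{\alpha+1/4})$ with $\|p_k-A\|_\infty\le T_k^{-2}$. Take $\epsilon$ standard normal, and redefine
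$$\phi_k=\sigma_k+T_kp_k,\qquad X=\sum_{k\ge1}b_k\xi_k\phi_k,\qquad\beta=\phi_1-(T_1-1)A.$$

On any fixed disc, Bernstein's growth bound for polynomials gives $|\phi_k|\le\exp(O(k^{\alpha+1/4}))$. So the kernel is entire, and $\lambda_j\le\sum_{k\ge j}b_k^2\|\phi_k\|^2=O(e^{-j^\alpha})$.

Since $\phi_k/T_k\to A$, the slope lies in the closure of the range of $K$. Also $\beta=A+\sigma_1+O(1/T_1)$ and $|\langle\sigma_1,A\rangle|\le\sqrt{0.02}$. Thus $\langle\beta,A\rangle$, and the distance from $\beta$ to the span of $A$, both exceed $3/4$.

On the grid, put $a=\bar A/\|\bar A\|$ and write $\bar\phi_k=g_k+s_ka$ with $g_k\perp a$. Then $T_k/2\le s_k\le2T_k$ and $\|g_k\|\le C$. Constants now may depend on $\alpha$, but not on $Q$, $j$ or $n$.

The $\sigma_k$ are orthogonal on $[0,1]$ and on each interval $J_l$, and $\phi_k-T_kA=\sigma_k+O(1/T_k)$ uniformly. In particular $K$ has infinite rank. As $\|\bar\sigma_k-\sigma_k\|_\infty\le Ck/L$ and $L\ge n^2$, we get, for large $Q$ and $n$,
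$$c|x|\le\Big\|1_{J_l}\sum_{k\le N}x_kg_k\Big\|\le\Big\|\sum_{k\le N}x_kg_k\Big\|\le C|x|,\qquad l=1,2,3.\tag{4.1}$$

We use the notation of Section 3.1 and work on (3.3). Given the scores, the mean of $\mathbf y$ differs from $\mathbf W^*\beta$ by $O_P(1/L)=o_P(N^{-1/2})$ in norm. At a cost of $o(1)$ in total variation, we may therefore take $\mathbf y=\mathbf W^*\beta+\mathbf e$.

Fix $j\le N$, and put
$$m=j+Q,\qquad\theta=T_{j+1}/T_j,\qquad\rho=b_j/b_{j-1},\qquad e=\theta b_{j+1}^2.$$
The symbols $\lesssim$ and $\widetilde O$ allow a factor $m^C$. We repeatedly use $b_{j+1}/b_j\le\rho$ and the separation of scales
$$\log m\ll\log\theta\ll\log(1/\rho)\asymp\log(b_j/b_{j+1})\ll\log T_j,\tag{4.2}$$
which holds uniformly in $j$ as $Q\to\infty$.

**Step 2: a good fit.** Write $\mathbf W=\mathbf G+az_*'$, where $\mathbf G=\sum_kb_kg_kz_k'$ and $z_*=\sum_kb_ks_kz_k$. Let $z_\perp=(I-\Pi)z_*$ and $r=\mathbf Gz_\perp$. Then
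$$\widehat K-\Gamma=\mathbf G(I-\Pi)\mathbf G^*+a\otimes r+r\otimes a+|z_\perp|^2a\otimes a.\tag{4.3}$$
By (3.3), $\|\mathbf G(I-\Pi)\|_{HS}\lesssim b_{j+1}$ and $\|r\|\lesssim b_{j+1}^2T_{j+1}$. If $j<N$, the bound on $S^{-1}$ at rank $j+1$ also gives $|z_\perp|\gtrsim b_{j+1}T_{j+1}$.

By (3.2), the last column of $F$ has $a$-component $b_js_j(1+\widetilde O(\theta\rho))$ and orthogonal component $\widetilde O(b_j)$. Rescaling the last column of $ZS^{-1}$ gives $x$ in the range of $\Pi$ with
$$\|\mathbf Wx-a\|\lesssim1/T_j,\qquad|x|\lesssim1/(b_jT_j).$$
The operator
$$(\mathbf W\Pi+rx')(\mathbf W\Pi+rx')^*=\Gamma+\mathbf Wx\otimes r+r\otimes\mathbf Wx+|x|^2r\otimes r$$
has rank at most $j$. By (4.3), it differs from $\widehat K$ by a multiple of $a\otimes a$, which lies inside the band, plus $\widetilde O(e)$ in Hilbert–Schmidt norm. Hence any $\Theta$ fitting at least as well, and in particular $\Theta=\widehat\Theta_j$, has $\|\widehat K-\Theta\|_{\rm off}\lesssim e$.

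**Step 3: locating the minimiser.** Let $D$ multiply $a$ by $1/s_j$ and fix its orthogonal complement. Write $B^\circ=DBD$ for an operator $B$. Since $D$ is a contraction commuting with the indicators of the windows and of $H_1,H_2$, we have $\|B^\circ\|_\square\le\|B\|_\square$.

Let $V_i$ be the span of $D\bar\phi_k=g_k+(s_k/s_j)a$ for $k\le i$. For $i\in\{j-1,j\}$ with $i\ge1$, (3.2) shows that the $k$th column of $DF_i$ is $b_k(D\bar\phi_k+\widetilde O(\theta\rho))$. By (4.1), $\Gamma_i^\circ$ has rank $i$, its nonzero eigenvalues are $\gtrsim b_i^2$, and its range is within angle $\widetilde O(\theta\rho)$ of $V_i$. Its constant $\gamma$ in Lemma 1 is at least $c$.

By (4.3), $\widehat K^\circ-\Gamma_j^\circ=\omega\,a\otimes a+\widetilde O(e)$, where $\omega=|z_\perp|^2/s_j^2$. Thus $\|\Theta^\circ-\Gamma_j^\circ\|_\square\lesssim e$. Lemma 1 gives $\|\Theta^\circ-\Gamma_j^\circ\|\lesssim e$, and consequently
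$$\widehat K^\circ-\Theta^\circ=\omega\,a\otimes a+\widetilde O(e),\qquad\omega\gtrsim\theta e\ \text{ if }j<N.\tag{4.4}$$

We use the Davis–Kahan bound: perturbing a nonnegative operator of rank $i$ by $\zeta$ in norm moves its leading $i$-dimensional eigenspace by an angle at most $C\zeta$ divided by its least nonzero eigenvalue. It shows that the range of $\Theta^\circ$ is within $\widetilde O(\theta\rho)$ of $V_j$.

For $j\ge2$, we also have $\|\Gamma_j^\circ-\Gamma_{j-1}^\circ\|\lesssim b_j^2$. So the leading $j-1$ eigenvalues of $\Theta^\circ$ are $\gtrsim b_{j-1}^2$, with eigenspace within $\widetilde O(\theta\rho)$ of $V_{j-1}$. Its last nonzero eigenvalue satisfies $\ell\lesssim b_j^2$. Let $\chi$ be a corresponding unit eigenvector.

**Step 4: the ranks $2\le j<N$.** By (4.1), the projection of $a$ on $V_j$ has norm at least $c$. Its projection on $V_{j-1}$ has norm of order $T_{j-1}/T_j$, which lies in $[1/\theta,e^{-m}]$.

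Let $P$ project onto the range of $\Theta^\circ$, and write $Pa=p+\zeta\chi$ with $p\perp\chi$. Step 3 gives $\|p\|\ge c/\theta$ and $|\zeta|\ge c$. Put
$$f=\chi-\zeta p/\|p\|^2,\qquad w_0=(\Theta^\circ)^-f=\ell^{-1}\big(\chi+\widetilde O(\theta\rho^2)\big).$$
Then $f\perp a$ and $\|f\|\le C\theta$, while $|\langle w_0,a\rangle|\ge c\|w_0\|\gtrsim b_j^{-2}$.

Let $w=w_0+t(I-P)a$, with $t$ chosen so that $t=(1-s_j^{-2})\langle w,a\rangle$. This linear equation has a unique solution, for which
$$\langle w,a\rangle=\frac{\langle w_0,a\rangle}{1-(1-s_j^{-2})\|(I-P)a\|^2}.$$
Hence $|\langle w,a\rangle|\gtrsim b_j^{-2}$ and $\|w\|\le C|\langle w,a\rangle|$.

The choice of $t$ gives $D^2w=w_0-tPa$, which lies in the range of $\Theta^\circ$. So $u=Dw$ lies in the range of $\Theta$, and $\Theta u=D^{-1}f=f$. It follows that
$$\langle\widehat\beta_j-\beta,f\rangle=\big\langle(\widehat K^\circ-\Theta^\circ)D^{-1}\beta,w\big\rangle+\langle\mathbf W\mathbf e,u\rangle.$$
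Here $\langle D^{-1}\beta,a\rangle\ge s_j/2$ and $\|D^{-1}\beta\|\le Cs_j$. By (4.4) and (4.2), the first term on the right has modulus $\gtrsim T_j\theta e/b_j^2$. That modulus is therefore at least $T_j^{1/2}\|f\|$.

Given the scores, the second term is centred normal. A normal variable with mean $M\ne0$ and any variance lies in $[-t|M|,t|M|]$ with probability at most $Ct$, for $t\le1/2$. Thus $\|\widehat\beta_j-\beta\|\le1$ has conditional probability at most $CT_j^{-1/2}$. For large $Q$ these probabilities sum to less than $1/4$.

**Step 5: the extreme ranks.** For $j=1$, Step 3 shows that the range of $\Theta$ is spanned by $a+O(1/T_1)$. Its distance from $\beta$ exceeds $1/2$.

For $j=N$, we have $\Gamma=\widehat K$, and Lemma 1 forces $\Theta=\widehat K$. As this has rank $N$, we get $\mathbf W^*(\widehat\beta_N-\beta)=\mathbf e$. A unit vector $x$ orthogonal to $z_1,\dots,z_{N-1}$ satisfies $\|\mathbf Wx\|\lesssim b_NT_N$. Hence
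$$\|\widehat\beta_N-\beta\|\ge|x'\mathbf e|/\|\mathbf Wx\|\to\infty$$
in probability. ∎

## 5. Consistent estimation without a rank constraint

The criterion (2.2) constrains the rank of the completion but not its smoothness. A standard sieve argument shows that constraining the smoothness, and regularising the inverse, removes the need for any eigenvalue condition. The failures in Sections 3 and 4 are therefore failures of the estimator, and the slope itself remains estimable.

**Proposition 1.** *There is a single estimator of $\beta$ that is consistent under every model satisfying (A1)–(A3).*

*Proof.* Let $\mathcal K_m$ be the set of covariance kernels that extend holomorphically, with modulus at most $m$, to the product of two complex $1/m$-neighbourhoods of $[0,1]$. These sets increase, and each is compact by Montel's theorem. The true kernel belongs to all but finitely many of them.

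Let $\omega_m(\zeta)$ be the largest Hilbert–Schmidt distance between two members of $\mathcal K_m$ that differ by at most $\zeta$ in $L^2(|s-t|\ge1/2)$. Compactness and the identity theorem give $\omega_m(\zeta)\to0$ as $\zeta\to0$. Choose $m_n\to\infty$ so slowly that $e_n=\omega_{m_n}(n^{-1/4})+n^{-1/2}\to0$.

Let $\widetilde K$ be the member of $\mathcal K_{m_n}$ nearest to $\widehat K$ in $L^2(|s-t|\ge1/2)$. By (2.1), $\|\widetilde K-K\|\le e_n$ with probability tending to one. Put $\rho=e_n^{1/2}$ and $\widetilde\beta=(\widetilde K+\rho I)^{-1}\widehat C$. The resolvent identity gives
$$\|\widetilde\beta-\beta\|\le\rho^{-1}\big(\|\widehat C-K\beta\|+2e_n\|\beta\|\big)+\|\rho(K+\rho I)^{-1}\beta\|.$$
The first term tends to zero in probability by (2.1). The second tends to zero because $\beta$ lies in the closure of the range of $K$. ∎
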